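\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\epsilon}
\newcommand{\STAT}{\mathsf{STAT}}
\newcommand{\Sync}{\mathsf{Sync}}
\newcommand{\Restore}{\mathsf{Restore}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Power of Learning from Overlapping Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-wise statistical query (SQ) estimates the mean of a function of $k$ fresh samples. In the $k$-local model of differential privacy of Feldman and Ghazi, each query also looks at $k$ samples, but a sample may take part in several queries within its privacy budget $\eps$. For $k=1$ the two models are known to be equivalent, and the same equivalence has been stated for every $k$.

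We show that it fails for $k=2$, and that overlapping pairs are contained in no fixed level of the $k$-wise hierarchy. We construct a concept class that is PAC learnable under every distribution, with any constant error, by a $2$-local algorithm with $\mathrm{poly}(d)$ users and constant $\eps$. Each user takes part in a constant number of one-bit queries. Yet even weak learning of the class with $d$-wise SQs has complexity $2^{\Omega(d)}$.

We then show that this power depends on the value of $\eps$. For $\eps\le 1/(8k)$, every $k$-local algorithm with $n$ users can be simulated by $O(k\log n)$-wise SQs, and the dependence of this arity on $n$ is nearly optimal. For our class and fixed $k\ge2$, the least error attainable with subexponentially many users is $1/2$ for small $\eps$ and $e^{-(1+o(1))\eps}$ for large $\eps$. Thus, unlike the local and central models, the $k$-local model admits neither privacy amplification nor boosting. These effects disappear when the marginal distribution is known.
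\end{abstract}

\section{Introduction}

We study learning algorithms that look at only a few samples at a time and extract little information about each of them. The standard abstraction is the statistical query (SQ) model of Kearns \cite{Kearns}, in which the algorithm receives estimates of expectations of functions of one sample.

One reason for the reach of this model is that it does not matter whether samples are reused. Kasiviswanathan et al.\ \cite{KLNRS} proved that a locally private algorithm can be simulated by SQs even if it spreads the privacy budget of a user over many adaptive questions. Steinhardt, Valiant and Wager \cite{SVW} proved the same for algorithms that extract a few bits from each sample in any order. An SQ lower bound therefore applies to all of these models.

The natural way to go beyond them is to let a query depend on $k$ samples. For SQs this gives the $k$-wise model of Blum, Kalai and Wasserman \cite{BKW}. For privacy it gives the $k$-local model of Feldman and Ghazi \cite{FG}, in which groups of $k$ users jointly randomize their data. Reuse now has a new feature, since two queries can share some of their samples without sharing all of them. We ask whether $k$-wise SQs, possibly of somewhat larger arity, still describe what such algorithms can learn.

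\subsection{Previous work}

Blum et al.\ \cite{BKW} showed that $O(\log n)$-wise SQs do not help in weak learning over a fixed distribution. Feldman and Ghazi \cite{FG} extended this to all problems over flat classes of distributions. They also proved that $(k+1)$-wise SQs are exponentially stronger than $k$-wise SQs in distribution-independent learning, generalizing a lower bound of Feldman \cite{Feldman}.

Theorem 6.5 of \cite{FG} states that every $k$-local algorithm can be simulated by $k$-wise SQs with polynomial overhead. This follows from \cite{KLNRS} when any two queried tuples are equal or disjoint. The definition of the model allows arbitrary overlaps, and we show that the statement is false in that generality. The results of \cite{FG} on SQs themselves are not affected.

Other ways of strengthening the local model change the privacy requirement or add a cryptographic resource. Joseph, Mao and Roth \cite{JMR} obtain exponential savings in the number of users when only the transcript as a whole must be private. Beimel et al.\ \cite{BHNS} show that two rounds of shuffling with an honest majority give the full power of the central model. Ghazi et al.\ \cite{GKMW} study aggregation when users communicate privately within overlapping trusted neighborhoods. In the model studied here the randomizers keep no state, all their outputs are public, and the privacy costs simply add up.

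\subsection{Our results}

As in \cite{FG}, we count users and queries and do not restrict computation.

\paragraph{Separation for distribution-independent learning:}
Our main result is that overlapping pairs can be exponentially stronger than queries whose arity is a fixed power of the total number of users.

\begin{theorem}\label{thm:sep}
There is a constant $C_0$ and, for every large enough $d$, a class $\C_d$ of Boolean functions on a domain of size $2^{\mathrm{poly}(d)}$ with the following properties.
\begin{enumerate}
\item For every $\alpha\in(0,1/2)$, a $2$-local $\eps$-DP algorithm with $\eps=\ln(1/\alpha)+C_0$ PAC learns $\C_d$ with error $\alpha$ using $\mathrm{poly}(d/\alpha)$ users. Each user takes part in at most $C_0$ calls, and each call returns one bit.
\item No algorithm that makes at most $2^{d/4}$ $d$-wise SQs of tolerance $2^{-d/4}$ PAC learns $\C_d$ with error $1/2-2^{-d/4}$.
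\end{enumerate}
\end{theorem}

In our class every positive example has a hidden vector, and any two positive examples determine the difference of their vectors. An example also carries a few bits of an encoding of the target, masked by its hidden vector. To decode the target one has to unmask many examples relative to the \emph{same} origin. A $d$-wise query can use one of its own samples as the origin, but the origin is lost when the query ends. Overlapping pairs can pass an origin from user to user. Privacy adds noise at every step, so we store the origin redundantly in large blocks of users and correct errors as we go.

\paragraph{Reduction for small privacy budgets:}
This error correction needs a large enough budget. Below a constant budget, reuse increases the arity by only a logarithmic factor.

\begin{theorem}\label{thm:small}
Let $\eps\le 1/(8k)$ and $\beta\in(0,1/2)$. Every $k$-local $\eps$-DP algorithm with $n$ users can be simulated, within total variation distance $\beta$, by $\mathrm{poly}(n/\beta)$ SQs of arity $O(k\log(n/\beta))$ and tolerance $1/\mathrm{poly}(n/\beta)$.
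\end{theorem}

Arity $\Omega(\log n/\log\log n)$ is necessary for $k=2$ and every fixed $\eps>0$ (Proposition~\ref{prop:cycle}). A more general form of Theorem~\ref{thm:small} shows that the privacy cost in Theorem~\ref{thm:sep} is nearly optimal.

\begin{theorem}\label{thm:threshold}
Fix $k\ge2$ and $\eps>0$. Let $\lambda=1/2$ if $\eps\le1/(8k)$, and $\lambda=\min\{1/2,\ e^{-\eps}/(8k\eps)\}$ otherwise. For every fixed $\alpha<\lambda$, a $k$-local $\eps$-DP algorithm that PAC learns $\C_d$ with error $\alpha$ needs $2^{\Omega(d)}$ users.
\end{theorem}

In the local and central models, any constant $\eps$ can be replaced by any other, and any constant error below $1/2$ by any other, at a polynomial cost \cite{KLNRS,AD,BNS}. Theorems~\ref{thm:sep} and~\ref{thm:threshold} show that both statements fail in the $2$-local model.
\begin{itemize}
\item Learning $\C_d$ with error $1/4$ takes polynomially many users at one constant value of $\eps$, and exponentially many at $\eps=1/16$.
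\item At any fixed large $\eps$, error $e^{C_0-\eps}$ takes polynomially many users, while error $e^{-\eps}/(32\eps)$ takes exponentially many.
\end{itemize}
In particular, the constant $\eps$ indexes an infinite hierarchy with exponential gaps.

\paragraph{Reduction for flat distributions:}
Following \cite{FG}, a class of distributions is \emph{$\gamma$-flat} if all its members satisfy $D\le\gamma\bar D$ pointwise for one distribution $\bar D$. Learning with a known marginal is $2$-flat. For such classes reuse does not help at any constant budget.

\begin{theorem}\label{thm:flat}
Fix $k$, $\eps$ and $\gamma$. Over a $\gamma$-flat class, every $k$-local $\eps$-DP algorithm with $n$ users can be simulated, within total variation distance $\beta$, by $\mathrm{poly}(n/\beta)$ unary SQs of tolerance $\Omega(\beta/n)$.
\end{theorem}

For constant $k$ this recovers the polynomial simulation of \cite[Theorem 6.7]{FG}, whose derivation relied on Theorem 6.5 there. Our constants are doubly exponential in $k$, so we do not recover the stated dependence on $k$. We also do not settle whether the separation of $k$-local from $(k+1)$-local algorithms \cite[Corollary 6.6]{FG} holds for overlapping tuples.

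\section{Preliminaries}

All domains and ranges are finite. We write $D[\phi]=\E_{x\sim D}[\phi(x)]$, and $D^m$ for the law of $m$ independent samples from $D$.

\begin{definition}
The oracle $\STAT^{(m)}_D(\tau)$ takes $\phi:X^m\to[-1,1]$ and returns a number within $\tau$ of $D^m[\phi]$. An algorithm has to work for all valid answers.
\end{definition}

\begin{definition}[\cite{FG}]
A \emph{$k$-local $\eps$-DP randomizer} is a randomized map on $X^k$ whose output probabilities satisfy $R(w\mid x)\le e^{\eps}R(w\mid x')$ for all $x,x'\in X^k$ and all $w$. A \emph{$k$-local $\eps$-DP algorithm} accesses the samples $x_1,\dots,x_n$ of $n$ users through a finite sequence of adaptively chosen \emph{calls}. Call $j$ applies a $k$-local $\eps_j$-DP randomizer to a tuple $e_j$ of users. On every execution, $\sum_{j:\,v\in e_j}\eps_j\le\eps$ for each user $v$.
\end{definition}

The samples are always drawn i.i.d.\ from the input distribution. A tuple may repeat a user, so unary randomizers are included. A unary SQ $\phi$ of tolerance $\tau$ can be answered, with failure probability $\beta$, by $O(\log(1/\beta)/\tau^2)$ fresh users who each send a random sign with mean $\phi(x)/2$. This costs each of them $\ln3$.

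An algorithm \emph{PAC learns} a class $\C$ of functions $Z\to\{\pm1\}$ with error $\alpha$ if the following holds for every $f\in\C$ and every distribution $P$ on $Z$. Given access to examples drawn from $P$ and labeled by $f$, with probability at least $2/3$ it outputs $h$ with $\Pr_P[h\ne f]\le\alpha$.

\section{Separation of overlapping pairs from $d$-wise queries}

Let $\F$ be the field of size $2^r$. We identify it with $\F_2^r$ and write $\ip{\cdot}{\cdot}$ for the standard inner product. A \emph{share system} of order $m$, where $3m\le 2^r$, consists of a set $U\subseteq\F$ of \emph{names}, vectors $G_1,\dots,G_N\in\F_2^r$, and a set $I(u)\subseteq[N]$ of size $t$ for every name $u$.

A \emph{key} is a pair $(B,\sigma)$, where $B\in\F[X,Y]$ is symmetric and has degree less than $3m$ in each variable, and $\sigma\in\F[X]$ has degree less than $3m$. Given a key and a string $c\in\F_2^N$, the \emph{share} of $u$ is $(u,p_u,z_u)$, where
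\[
p_u(X)=B(u,X)+\sigma(u),\qquad z_u(i)=c_i+\ip{G_i}{\sigma(u)}\quad\text{for } i\in I(u).
\]
Symmetric polynomials are used in this way in key predistribution \cite{Blom,Blundo}. By symmetry, two shares determine the difference of their hidden vectors:
\begin{equation}\label{eq:diff}
p_u(u')+p_{u'}(u)=\sigma(u)+\sigma(u').
\end{equation}

In our concept class the string $c$ encodes the key itself. Set
\[
m=d,\qquad |U|=2^d,\qquad t=5d,\qquad r=d^3,\qquad N=100d^5 .
\]
A target is a triple $\theta=(B,\sigma,\zeta)$ consisting of a key and an offset $\zeta\in\F$. The following lemma is proved in the appendix by a standard random choice.

\begin{lemma}\label{lem:design}
For large enough $d$ there are sets $I(u)$, vectors $G_i$ and $\F_2$-linear functionals $H_i$ on keys such that, with $c_i(\theta)=H_i(B,\sigma)+\ip{G_i}{\zeta}$:
\begin{enumerate}
\item[(a)] any $2dt$ of the vectors $G_i$ are linearly independent;
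\item[(b)] any $3N/4$ coordinates of $c(\theta)$ determine $\theta$;
\item[(c)] for every $S\subseteq[N]$ of size $N/4$, fewer than $N$ names $u$ have $I(u)\cap S=\emptyset$.
\end{enumerate}
\end{lemma}

The domain $Z$ consists of all triples $(u,p,z)$ with $u\in U$, $p\in\F[X]$ of degree less than $3d$, and $z\in\F_2^{I(u)}$. The function $f_\theta$ is $+1$ on the $2^d$ shares given by $(B,\sigma)$ and $c(\theta)$, and $-1$ elsewhere. We let $\C_d=\{f_\theta\}$. The next two subsections prove the two parts of Theorem~\ref{thm:sep}.

\subsection{Upper bound}

\paragraph{Preprocessing.}
The learner starts with unary SQs of tolerance $\alpha/(16N)$. These, and the unary SQs in its last step, are answered by fresh users with total failure probability $1/10$.

First it finds a set $T$ of positive points that contains every positive point of probability at least $\alpha/(4N)$. To do so, it writes points as bit strings and extends prefixes one bit at a time. A prefix is kept if the estimated probability of a positive example with that prefix is at least $3\alpha/(16N)$. Each kept prefix has true probability at least $\alpha/(8N)$, so at most $8N/\alpha$ are kept at each length.

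Call an example \emph{useful} if its label is $+1$ and its point is not in $T$. Let $\nu$ be the probability of a useful example. If the estimate of $\nu$ is at most $3\alpha/4$, the learner outputs the indicator of $T$, which has error $\nu\le\alpha$. So assume from now on that $\nu\ge\alpha/2$.

Let $Q$ be the law of the name of a useful example, and let $\pi_i=\Pr_{u\sim Q}[i\in I(u)]$. Each name has exactly one positive point, so $Q(u)\le1/(2N)$ for all $u$. Let $S$ consist of the $N/4$ indices with the smallest $\pi_i$. By Lemma~\ref{lem:design}(c), $\sum_{i\in S}\pi_i\ge1/2$. Hence $\pi_i\ge2/N$ for all $i\notin S$. The learner estimates every $\nu\pi_i$, and lets $J$ consist of the $3N/4$ indices with the largest estimates. The tolerance is at most $\nu/(2N)$, so
\begin{equation}\label{eq:pi}
\pi_i\ge 1/N\qquad\text{for all } i\in J.
\end{equation}

\paragraph{Blocks and comparisons.}
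Let $n_0=N^3$. Fix a $\Delta$-regular expander on $[n_0]$, with $\Delta\ge 2$ an absolute constant, in which every set of $s\le n_0/2$ vertices has at least $s$ outgoing edges \cite{Bollobas}. Let $\eta=1/(60\Delta)$.

The learner asks $\lceil 8Nrn_0/\alpha\rceil$ fresh users whether their examples are useful, by randomized response with parameter $\eps_0=\ln(2/(\alpha\eta))$. A user says yes with probability at least $\alpha/4$. Given a yes, the user is useless with probability at most $e^{-\eps_0}/\nu\le\eta$. The first $Nrn_0$ users who say yes are arranged into \emph{blocks} $W_{i,a}$, for $i\in[N]$ and $a\in[r]$, of $n_0$ users each. If there are too few of them, which has probability $o(1)$, the learner gives up.

For a user $v$ with name $u_v$, put $s_v=\sigma(u_v)$ if $v$ is useful and $s_v=0$ otherwise. For a block $W$ and $g\in\F_2^r$, let
\[
W(g)=(\ip{g}{s_v})_{v\in W}\in\F_2^{n_0}.
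\]
Distances between such vectors are relative Hamming distances, and $\one$ is the all-ones vector.

A \emph{comparison} of $v$ and $v'$ along $g$ is the following $2$-local randomizer. If both users are useful, it computes $\ip{g}{s_v+s_{v'}}$ by \eqref{eq:diff} and flips this bit with probability $\eta$. Otherwise it outputs a uniform bit. It is $\ln(1/\eta)$-DP on all inputs. The \emph{noise bit} of a comparison is its output plus $\ip{g}{s_v+s_{v'}}$. Once we condition on which users are useful, the noise bits are independent of each other and of the examples.

A \emph{round} makes comparisons along one vector $g$, either on all edges of the expander inside a block, or between the corresponding users of two blocks. In the second case we write $M(W,W',g)\in\F_2^{n_0}$ for the outputs. The learner uses two procedures.
\begin{itemize}
\item $\Sync(W,g)$ runs an expander round in $W$ along $g$. Among the vectors $y\in\F_2^{n_0}$ that minimize the number of edges $vv'$ whose output differs from $y_v+y_{v'}$, it returns a uniformly random one.
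\item $\Restore(W,g,y')$ computes $y=\Sync(W,g)$. It returns $y$ if $y$ is within distance $1/2$ of $y'$, and $y+\one$ otherwise.
\end{itemize}
The first procedure is the usual recovery of vertex labels from noisy edge parities (see, e.g., \cite{ABBS,GRSY}). The second plays the role of the restoring organ in von Neumann's multiplexing \cite{vN}.

\paragraph{Learning algorithm.}
Let $\mathbf e_a$ be the $a$-th unit vector, and let $g_{i,a}$ be $G_i$ with all coordinates after the $a$-th set to zero.
\begin{enumerate}
\item For every $a\in[r]$, set $E_{1,a}=\Sync(W_{1,a},\mathbf e_a)$, and for $i=2,\dots,N$ set
\[
E_{i,a}=\Restore\big(W_{i,a},\ \mathbf e_a,\ E_{i-1,a}+M(W_{i-1,a},W_{i,a},\mathbf e_a)\big).
\]
\item For every $i\in[N]$, set $Y_{i,1}=G_i(1)E_{i,1}$, and for $a=2,\dots,r$ set
\[
Y_{i,a}=\Restore\big(W_{i,a},\ g_{i,a},\ Y_{i,a-1}+M(W_{i,a-1},W_{i,a},g_{i,a-1})+G_i(a)E_{i,a}\big).
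\]
\item For every $i\in J$, each user $v\in W_{i,r}$ sends a random sign $\xi_v$. If $v$ is useful and its point $(u,p,z)$ has $i\in I(u)$, the mean of $\xi_v$ is $(-1)^{z(i)}/2$. Otherwise the mean is $0$. Define $\hat c_i$ so that $(-1)^{\hat c_i}$ is the sign of $\sum_v(-1)^{Y_{i,r}(v)}\xi_v$.
\item Decode $(\hat c_i)_{i\in J}$ by Lemma~\ref{lem:design}(b), and keep the polynomial $\sigma$ of the result.
\item For every $i\in J$, ask the unary SQ that equals $(-1)^{z(i)+\ip{G_i}{\sigma(u)}}$ on useful examples with $i\in I(u)$, and $0$ on all other examples. Decode $\theta$ from the signs of the answers and output $f_\theta$.
\end{enumerate}

\paragraph{Analysis.}
A user in a block takes part in one randomized response, at most two expander rounds, at most four rounds between blocks, and at most one call in Step 3. This makes at most $2\Delta+6$ one-bit calls, of total cost at most
\[
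\eps_0+(2\Delta+4)\ln(1/\eta)+\ln3=\ln(1/\alpha)+O(1).
\]
Every other user takes part in one call. The number of users is $\mathrm{poly}(d/\alpha)$. It remains to prove correctness.

There are at most $4Nr$ rounds. By Hoeffding's inequality, with probability $1-o(1)$ every block has at most $2\eta n_0$ useless users, and every round has at most $\Delta\eta n_0$ flipped bits. In that case every round has at most $3\Delta\eta n_0=n_0/20$ nonzero noise bits. Call this event $\mathcal G$.

\begin{lemma}\label{lem:frame}
On $\mathcal G$ there is a single vector $\omega\in\F_2^r$ such that, for all $i$ and $a$, the vector $Y_{i,a}$ is within distance $1/10$ of $W_{i,a}(g_{i,a})+\ip{g_{i,a}}{\omega}\one$.
\end{lemma}

\begin{proof}
Let $y=\Sync(W,g)$. The vector $W(g)$ disagrees with at most $n_0/20$ outputs, and hence so does $y$. The support of $y+W(g)$ therefore has at most $n_0/10$ outgoing edges. By expansion, $y$ is within $1/10$ of either $W(g)$ or $W(g)+\one$. Since $1/4+1/10<1/2$, it follows that if $y'$ is within $1/4$ of $W(g)+b\one$, then $\Restore(W,g,y')$ is within $1/10$ of $W(g)+b\one$, with the same bit $b$.

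Define $\omega_a$ so that $E_{1,a}$ is within $1/10$ of $W_{1,a}(\mathbf e_a)+\omega_a\one$. Each $M(W,W',g)$ is within $1/20$ of $W(g)+W'(g)$. By induction on $i$, every $E_{i,a}$ is within $1/10$ of $W_{i,a}(\mathbf e_a)+\omega_a\one$. This proves the claim for $a=1$.

For $a>1$ we have $g_{i,a}=g_{i,a-1}+G_i(a)\mathbf e_a$. By induction on $a$, the last argument of $\Restore$ in Step 2 is within $1/10+1/20+1/10=1/4$ of $W_{i,a}(g_{i,a})+\ip{g_{i,a}}{\omega}\one$. The claim follows.
\end{proof}

The signal in Step 3 can be much weaker than $1/10$. So we also need the remaining errors to be unrelated to the data. Define the \emph{residuals} to be the vectors $E_{i,a}+W_{i,a}(\mathbf e_a)$ and $Y_{i,a}+W_{i,a}(g_{i,a})$.

\begin{lemma}\label{lem:indep}
Condition on which users are useful, on the noise bits and on the residuals. Then the useful users in the blocks have independent names, each distributed according to $Q$.
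\end{lemma}

\begin{proof}
This holds when we condition only on usefulness and on the noise bits, because the selection of a user depends on its example only through its usefulness. So it suffices to show that the law of the residuals, given the noise bits and the examples, does not depend on the examples.

If $y=\Sync(W,g)$, then $y+W(g)$ is a uniformly random minimizer for the instance whose edge outputs are the noise bits. The choice made by $\Restore$ depends only on $y+y'=(y+W(g))+(y'+W(g))$. In Steps 1 and 2, the vector $y'+W(g)$ is a sum of earlier residuals and a vector of noise bits. The claim follows by induction over the steps.
\end{proof}

Condition as in Lemma~\ref{lem:indep}, on an outcome for which the conclusion of Lemma~\ref{lem:frame} holds and every block has at most $n_0/20$ useless users. Both are implied by $\mathcal G$, and the residuals determine $\omega$. Fix $i\in J$ and let $\delta=Y_{i,r}+W_{i,r}(G_i)$. For a useful user $v\in W_{i,r}$ whose point $(u,p,z)$ has $i\in I(u)$,
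\[
z(i)+Y_{i,r}(v)=c_i(\theta)+\delta_v .
\]
The sum in Step 3 is thus a sum of $n_0$ independent signs with mean
\[
\frac{\pi_i}{2}\,(-1)^{c_i(\theta)}\sum_{v\text{ useful}}(-1)^{\delta_v}.
\]
We have $\delta_v=\ip{G_i}{\omega}$ for all but $n_0/10$ users. By \eqref{eq:pi}, the mean has sign $(-1)^{c_i(\theta)+\ip{G_i}{\omega}}$ and magnitude at least $3n_0/(8N)$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$,
\[
\hat c_i=c_i(\theta)+\ip{G_i}{\omega}=c_i(B,\sigma,\zeta+\omega)\qquad\text{for all } i\in J.
\]
So Step 4 finds the true $\sigma$. The query for $i$ in Step 5 then has mean $\nu\pi_i(-1)^{c_i(\theta)}$. Its magnitude is at least $\alpha/(2N)$, which exceeds the tolerance. Hence the learner outputs $f_\theta$ exactly. The total failure probability is $1/10+o(1)$, which proves the first part of Theorem~\ref{thm:sep}.

\subsection{Lower bound}

SQ lower bounds usually compare the input with one reference distribution. This is not possible here, since \eqref{eq:diff} makes a few shares visibly dependent. We show instead that every query has nearly the same value for most targets.

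\begin{lemma}\label{lem:var}
Consider a share system of order $m$ in which any $mt$ of the vectors $G_i$ are linearly independent. Let $\phi$ be a $[-1,1]$-valued function of $m$ shares, and let $\Phi(B,\sigma,c)$ be its mean on the shares of $m$ independent uniform names. For a uniformly random key and any fixed $c$, the variance of $\Phi(B,\sigma,c)$ is at most $2m^2/|U|$, and its expectation does not depend on $c$.
\end{lemma}

\begin{proof}
Fix names $\bar u=(u_1,\dots,u_m)$ and strings $c,c'$. By independence, there is $b\in\F$ with $\ip{G_i}{b}=c_i+c_i'$ for all $i\in\bigcup_jI(u_j)$. The shares of $\bar u$ under $(B,\sigma,c')$ are equal to those under $(B+b,\sigma+b,c)$. This shift preserves the uniform distribution on keys, which proves the claim about the expectation.

Now fix $c$. The keys form a vector space over $\F_2$. Let $\Lambda_{\bar u}$ be the set of linear functionals on this space that are determined by $(B(u_j,\cdot),\sigma(u_j))_{j\le m}$. Let $\phi_{\bar u}$ be the value of $\phi$ on the shares of $\bar u$, viewed as a function of the key. Its Fourier transform is supported on $\Lambda_{\bar u}$. By Cauchy--Schwarz and Parseval,
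\[
\mathrm{Var}\,\Phi=\sum_{\chi\ne0}\Big(\E_{\bar u}\,\widehat{\phi_{\bar u}}(\chi)\Big)^2
\le\sum_{\chi\ne0}\Pr_{\bar u}[\chi\in\Lambda_{\bar u}]\cdot\E_{\bar u}\,\widehat{\phi_{\bar u}}(\chi)^2
\le\max_{\chi\ne0}\Pr_{\bar u}[\chi\in\Lambda_{\bar u}].
\]

We claim that a nonzero $\chi$ cannot lie in $\Lambda_{\bar u}$ for three pairwise disjoint tuples. Take a set $A\subseteq\F$ of size $3m$ that contains all three. By interpolation, the values $B(a,a')$ for unordered pairs from $A$ (including $a=a'$), together with the values $\sigma(a)$ for $a\in A$, are free coordinates for the key. For a tuple $\bar u$ inside $A$, a functional in $\Lambda_{\bar u}$ involves only coordinates whose arguments meet $\bar u$. A coordinate has at most two arguments, so it cannot meet all three tuples. This proves the claim.

Take a maximal pairwise disjoint family of tuples $\bar u$ with $\chi\in\Lambda_{\bar u}$. It covers at most $2m$ names, and every tuple with $\chi\in\Lambda_{\bar u}$ contains one of them. So $\Pr_{\bar u}[\chi\in\Lambda_{\bar u}]\le2m^2/|U|$.
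\end{proof}

We return to $\C_d$. Let $\tau_d=2^{-d/4}$. Let $D^+_\theta$ be the law of a uniform positive example of $f_\theta$, and let $D^-$ be the law of a uniform point of $Z$ with the label $-1$. For $\lambda\in(0,1/2]$, let $P_{\theta,\lambda}$ draw a uniform positive point with probability $\lambda$, and a uniform point of $Z$ otherwise. At most a $2^{-r}$ fraction of $Z$ is positive. So the law of a labeled example from $P_{\theta,\lambda}$ is within total variation distance $2^{-r}$ of
\begin{equation}\label{eq:mix}
(1-\lambda)D^-+\lambda D^+_\theta .
\end{equation}

\begin{lemma}\label{lem:lower}
Let $\theta$ be uniform. For a suitable valid oracle, any algorithm that makes at most $2^{d/4}$ queries to $\STAT^{(d)}_{D^+_\theta}(\tau_d/2)$ has probability $o(1)$ of finding a hypothesis with error at most $\lambda(1-\tau_d)$ under $P_{\theta,\lambda}$.
\end{lemma}

\begin{proof}
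Fix a query $\phi$. The first two moments of $(D^+_\theta)^d[\phi]$ depend only on the joint law of the shares of $2d$ names. These involve at most $2dt$ coordinates of $c(\theta)$. By Lemma~\ref{lem:design}(a), the offset $\zeta$ makes these coordinates uniform and independent of the key. So both moments are the same as if $c$ were uniform and independent of the key. By Lemma~\ref{lem:var}, the variance is at most $2d^22^{-d}$. By Chebyshev's inequality, the value of $\phi$ is within $\tau_d/2$ of its mean over $\theta$, except with probability $8d^22^{-d/2}$.

Let the oracle return this mean whenever it is a valid answer. Fix the coins of the algorithm, and consider the execution in which every answer is the mean. Its queries and its hypothesis $h$ do not depend on $\theta$. Let $a^+$ and $a^-$ be the probabilities of $h=+1$ under $D^+_\theta$ and $D^-$. For random $\theta$, a single share of a uniform name is uniform on $Z$, so the mean of $a^+$ is $a^-$. Treating $h$ as one more query, a union bound shows that with probability $1-o(1)$ this is the actual execution and $a^+\le a^-+\tau_d/2$. Since $1-\lambda\ge\lambda$, the error of $h$ is then at least
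\[
\lambda(1-a^+)+\lambda(a^--2^{-r})>\lambda(1-\tau_d).\qedhere
\]
\end{proof}

A $d$-wise query to the mixture \eqref{eq:mix} is a $d$-wise query to $D^+_\theta$: average over the choice of the samples that come from $D^-$ and over their values. Moreover $2d\cdot2^{-r}\le\tau_d/2$. So the oracle of Lemma~\ref{lem:lower} can answer $d$-wise SQs of tolerance $\tau_d$ for labeled examples from $P_{\theta,1/2}$. This proves the second part of Theorem~\ref{thm:sep}, in the stronger form that the success probability is $o(1)$.

\section{Reduction for small privacy budgets}

\subsection{The simulation}

We prove a version of Theorem~\ref{thm:small} in which a large budget is allowed if the unknown part of the input distribution has small weight. Theorem~\ref{thm:small} is the case $\lambda=1$.

\begin{theorem}\label{thm:sim}
Let $\A$ be a $k$-local $\eps$-DP algorithm with $n$ users, and let $\beta\in(0,1/2)$. Let the input distribution be $(1-\lambda)D_0+\lambda D_1$, where $D_0$ and $\lambda$ are known. Put $\rho=\min\{1,\lambda e^\eps\}$ and assume that $8k\eps\rho\le1$. Then $\A$ can be simulated within total variation distance $\beta$ by $q$ queries to $\STAT^{(m)}_{D_1}(\beta/(4q))$, where
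\[
m=\lceil2k\ln(4n/\beta)\rceil,\qquad q=(n/\beta)^{O((1+\eps)(1+k\eps))}.
\]
\end{theorem}

We split each randomizer into a part that ignores the data and a remainder, as in \cite{JMNR,BBGN}. We then show that the calls that use the remainder form small clusters, although the tuples are chosen adaptively. Percolation has been used in a similar way to bound information in synchronization problems on a fixed graph \cite{AB,PW}.

\begin{proof}
Fix the coins of $\A$, and let $\beta'=\beta/4$ and $L=\lceil4\eps m+\ln(n/\beta')\rceil$. Generate the samples by declaring each user \emph{live} with probability $\lambda$. Live users draw from $D_1$, and the others from $D_0$.

\emph{Splitting a call.} Let call $j$ use the randomizer $R$. We may assume that $\eps_j>0$. Put $\mu(w)=\min_xR(w\mid x)$ and discard the outputs with $\mu(w)=0$, which never occur. Since $\mu(w)\le R(w\mid x)\le e^{\eps_j}\mu(w)$, we can write
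\begin{equation}\label{eq:split}
R(w\mid x)=e^{-\eps_j}\mu(w)+(e^{\eps_j}-e^{-\eps_j})\,\mu(w)\,g_{j,w}(x),\qquad \frac1{1+e^{\eps}}\le g_{j,w}(x)\le1 .
\end{equation}
Attach to the output a flag, \emph{closed} or \emph{open}, which says whether it came from the first or the second term. The flags are not shown to $\A$. The probability of an open flag does not depend on $x$ and is at most $1-e^{-2\eps_j}\le2\eps_j$. Join two live users if they belong to a common open call, and call the connected components \emph{clusters}.

\emph{Clusters are small.} We claim that, except with probability $2\beta'$, every final cluster has at most $m$ users and meets at most $L$ open calls. Condition on all outputs, but not on the flags. This fixes the tuples and the numbers $\eps_j$.

Changing the sample of one user changes the probability of the outputs by a factor of at most $e^\eps$. So, by Bayes' rule, each user is live with probability at most $\rho$, even given the status of all other users. If we also condition on all statuses and samples, the flags are independent, and call $j$ is closed with probability $e^{-\eps_j}\mu(w)/R(w\mid x)\ge e^{-2\eps_j}$. Hence the live users and open calls are stochastically dominated by independent choices with probabilities $\rho$ and $\min\{1,2\eps_j\}$. It suffices to prove the claim for these independent choices.

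Explore the cluster of a given user. To process a user that has been reached, reveal the unrevealed flags of its calls, and then the unrevealed statuses of the users in the new open calls. Let $K$ be the number of newly reached live users, and $K'$ the number of new open calls. Given the past,
\[
\E\,e^{K/k}\le\exp\Big(2\eps\big[(1+\rho(e^{1/k}-1))^{k-1}-1\big]\Big)\le e^{4\eps\rho}\le e^{1/(2k)},
\qquad \E\,e^{K'}\le e^{4\eps}.
\]
The second inequality holds because the bracket is convex in $\rho$, vanishes at $\rho=0$, and is at most $2$ at $\rho=1$. If the cluster has more than $m$ users, then the first $m$ steps reach at least $m$ new users. This has probability at most $e^{-m/(2k)}\le\beta'/n$. The first $m$ steps reveal more than $L$ open calls with probability at most $e^{4\eps m-L}\le\beta'/n$. A union bound over the users proves the claim.

\emph{The simulator.} The simulator draws the statuses and the samples of the users that are not live. It then generates the flags and outputs one call at a time. Flags, and outputs of closed calls, need no access to the data.

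By \eqref{eq:split}, given everything generated so far, the live samples have density proportional to $\prod_{j\text{ open}}g_{j,w_j}$ with respect to the product of copies of $D_1$. This density factors over the clusters. Suppose that the current call $j$ is open. Let $V$ be the cluster that contains its live users once it has been added ($V$ is empty if it has none). Let $g$ be the product of the factors of the earlier open calls that meet $V$, with the known samples substituted. The conditional probability of the output $w$ is proportional to
\[
\mu(w)\cdot D_1^{|V|}[\,g\cdot g_{j,w}\,].
\]
The simulator samples from this law by rejection. It proposes $w$ with probability proportional to $\mu(w)$, asks the query $g\cdot g_{j,w}$, and accepts with probability equal to the answer, clipped to $[0,1]$. It aborts if $V$ has more than $m$ users or meets more than $L$ open calls, or if it would need more than $q=\lceil2\eps n(1+e^\eps)^L/\beta'\rceil$ queries.

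With exact answers, the simulation is perfect until it aborts. Each proposal is accepted with probability at least $(1+e^\eps)^{-L}$. Since $\sum_j\eps_j\le\eps n$, the expected number of open calls is at most $2\eps n$. By Markov's inequality the query limit is exceeded with probability at most $\beta'$. Finally, answers of tolerance $\beta'/q$ change each of at most $q$ acceptance decisions with probability at most $\beta'/q$. The total error is at most $4\beta'=\beta$.
\end{proof}

\subsection{The error attainable at a given budget}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
The choice of $\lambda$ gives $8k\eps\min\{1,\lambda e^\eps\}\le1$. Suppose that a learner uses $n\le2^{cd}$ users. Apply Theorem~\ref{thm:sim} to the mixture \eqref{eq:mix} with $\beta=1/10$. If $c=c(k,\eps)>0$ is small enough and $d$ is large, the simulator makes at most $2^{d/4}$ queries to $D^+_\theta$, of arity at most $d$ and tolerance at least $\tau_d/2$. With probability at least $2/3-1/10-n2^{-r}>1/2$, it outputs a hypothesis of error at most $\alpha<\lambda(1-\tau_d)$ under $P_{\theta,\lambda}$. This contradicts Lemma~\ref{lem:lower}.
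\end{proof}

\subsection{Nearly logarithmic arity is necessary}

\begin{proposition}\label{prop:cycle}
For all $\ell\ge3$ and $d\ge1$ there is a decision problem with the following properties. For every $\eps\in(0,1]$, a non-adaptive $2$-local $\eps$-DP algorithm solves it with $O(\ell(8\ell/\eps)^{2\ell})$ users, each of whom belongs to two pairs. Any algorithm that makes at most $2^{d/4}$ $(\ell-1)$-wise SQs of tolerance $2^{-d/4}$ has worst-case success probability at most $1/2+2\ell\,2^{-d/4}$.
\end{proposition}

\begin{proof}
Take a share system of order $m=\ell-1$ with $t=1$, $N=\ell$ and $r=\ell+d$. Let $G_i=\mathbf e_i+\mathbf e_{i+1}$, with indices modulo $\ell$. Any $\ell-1$ of these vectors are independent. Take $\ell2^d$ names, of which $2^d$ have $I(u)=\{i\}$ for each $i$. The input distribution is the share of a uniform name, for an unknown key and an unknown $c$. The problem is to find $\sum_ic_i$.

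Choose the key and $c$ uniformly. By Lemma~\ref{lem:var} and Chebyshev's inequality, except with probability $2\ell\,2^{-d/4}$ all queries can be answered by their means, which do not depend on $c$. This gives the lower bound.

For the upper bound, place $\ell$ users on a cycle, and let user $i$ hold the share $(u_i,p_i,z_i)$. If $I(u_i)=\{i\}$, the pair $(i-1,i)$ uses \eqref{eq:diff} to send a sign with mean
\[
(\eps/8)\cdot(-1)^{z_i(i)+\ip{\mathbf e_i}{\sigma(u_{i-1})+\sigma(u_i)}}.
\]
Otherwise it sends a uniform sign. Each call is $\eps/2$-DP. If $I(u_i)=\{i\}$ for all $i$, the terms involving $\sigma$ cancel around the cycle. So the product of the $\ell$ signs has mean $(\eps/(8\ell))^\ell(-1)^{\sum_ic_i}$. A majority vote over $O((8\ell/\eps)^{2\ell})$ disjoint cycles solves the problem.
\end{proof}

For fixed $\eps$ we have $\ell=\Omega(\log n/\log\log n)$, and $d$ can be arbitrarily large. The case $\ell=3$ shows that \cite[Theorem 6.5]{FG} fails for every $\eps>0$.

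\section{Reduction for flat distributions}

Let $\A(D)$ denote the law of the output of $\A$ on input distribution $D$. As in \cite{FG}, we first compare $D$ with a reference distribution.

\begin{lemma}\label{lem:flat}
Let $\A$ be a $k$-local $\eps$-DP algorithm with $n$ users. Put $\kappa=(2\gamma e^\eps)^{k-1}$ and $\Gamma=\exp(\kappa(e^\eps-1))$. For any distributions $\bar D$ and $D_0$ there is a distribution $\mathcal Q$ over functions $X\to[0,1]$ such that, for all $D\le\gamma\bar D$,
\[
d_{\mathrm{TV}}(\A(D),\A(D_0))\le n\Gamma\cdot\E_{\phi\sim\mathcal Q}\big|D[\phi]-D_0[\phi]\big|.
\]
\end{lemma}

\begin{proof}
Fix a transcript, including the coins of $\A$. Its probability, as a function of the samples, is proportional to $\prod_jf_j$. Here $f_j$ depends only on the users in $e_j$ and takes values in $[1,e^{\eps_j}]$, and we omit calls with $\eps_j=0$. Let $Z_v$ be the mean of this product when users $1,\dots,v$ draw from $D$ and the others draw from $D_0$.

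Fix $v$. Let $F$ be the product of the factors of the calls that do not contain $v$, so that $Z_{v-1}\ge\E F$. Expand the product of the other factors over the sets $S$ of calls that contain $v$:
\[
\prod_{j:\,v\in e_j}f_j=\sum_S\Big(\prod_{j\in S}(e^{\eps_j}-1)\Big)\phi_S,
\qquad\text{where } \phi_S=\prod_{j\in S}\frac{f_j-1}{e^{\eps_j}-1}\in[0,1].
\]
The function $\phi_S$ depends on $x_v$ and on the samples $y$ of at most $(k-1)|S|$ other users.

Changing one sample changes $F$ by a factor of at most $e^\eps$. Also, both $D$ and $D_0$ are at most $2\gamma\tilde D$, where $\tilde D=(\bar D+D_0)/2$. So after reweighting by $F/\E F$, the law of $y$ has density at most $\kappa^{|S|}$ with respect to independent draws from $\tilde D$. It follows that $|Z_v-Z_{v-1}|\le\delta_vZ_{v-1}$, where
\[
\delta_v=\sum_S\Big(\prod_{j\in S}\kappa(e^{\eps_j}-1)\Big)\,
\E_{y\text{ i.i.d.\ from }\tilde D}\big|D[\phi_S(\cdot,y)]-D_0[\phi_S(\cdot,y)]\big|.
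\]
The weights in this sum add up to $\prod_{j:\,v\in e_j}(1+\kappa(e^{\eps_j}-1))\le\Gamma$.

The likelihood ratio of the transcript is $Z_n/Z_0\ge1-\sum_v\delta_v$. So the total variation distance is at most the mean of $\sum_v\delta_v$ over a transcript generated from $D_0$. To draw from $\mathcal Q$, generate such a transcript and pick a uniform $v$. Then pick $S$ with probability equal to its weight divided by $\Gamma$, draw $y$, and return $\phi_S(\cdot,y)$. With the remaining probability return the zero function.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
We find a good reference distribution by multiplicative weights, following \cite{Feldman}. Let $\tau=\beta/(12n\Gamma)$ and start from $D_0=\bar D$. In each phase, draw independent queries from the distribution $\mathcal Q$ for the current $D_0$, and ask them with tolerance $\tau$.

Suppose that an answer differs from $D_0[\phi]$ by more than $2\tau$. Then $|D[\phi]-D_0[\phi]|>\tau$, and we know the sign of the difference. Reweight $D_0$ by $e^{\pm\tau\phi}$ with this sign and start a new phase. By Hoeffding's lemma, $\mathrm{KL}(D\|D_0)$ decreases by at least $\tau^2/2$. It starts at no more than $\ln\gamma$, so there are at most $s=1+2\ln\gamma/\tau^2$ phases.

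If $\lceil\ln(2s/\beta)/\tau\rceil$ queries in a phase show no such difference, run $\A$ on samples from $D_0$ and stop. Whenever $d_{\mathrm{TV}}(\A(D),\A(D_0))>\beta/2$, Lemma~\ref{lem:flat} shows that a random query has $|D[\phi]-D_0[\phi]|>3\tau$ with probability at least $3\tau$. So the probability of stopping at such a $D_0$ is at most $\beta/2$.
\end{proof}

For example, learning parities on $d$ bits under the uniform distribution takes $2^{\Omega(d)}$ users for every fixed $k$ and $\eps$, by the SQ lower bound of \cite{Kearns}. In the central model $O(d)$ users suffice \cite{KLNRS}.

\section{A corollary for low-communication algorithms}

The separation does not depend on privacy. In the $d$-wise $b$-bit sampling model, each query returns $b$ bits about $d$ fresh samples. By \cite{SVW} (see \cite[Theorem 6.9]{FG}), $q$ such queries can be simulated within total variation distance $\beta$ by $2bq$ $d$-wise SQs of tolerance $\beta/(2^{b+1}q)$. Taking $\beta=1/10$, and recalling that our SQ lower bound gives success probability $o(1)$, we obtain the following.

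\begin{corollary}
For every $\alpha\in(0,1/2)$, the class $\C_d$ is PAC learnable with error $\alpha$ from $\mathrm{poly}(d/\alpha)$ one-bit queries on pairs of samples, with each sample used at most $C_0$ times. In the $d$-wise $b$-bit sampling model with $b\le d/8$, learning $\C_d$ with error $1/4$ requires $2^{\Omega(d)}$ queries.
\end{corollary}

Thus the theorem of \cite{SVW} that a few bits per sample can always be simulated by SQs has no analogue for pairs at any fixed arity.

\appendix
\section{Proof of Lemma~\ref{lem:design}}

Choose the vectors $G_i$, the functionals $H_i$ and the $t$-element sets $I(u)$ uniformly and independently.

For (a), the sum of a fixed nonempty set of the $G_i$ vanishes with probability $2^{-r}$. So (a) fails with probability at most $(N+1)^{10d^2}2^{-d^3}=o(1)$.

For (b), the targets form a vector space over $\F_2$ of dimension $r(3d+1)(3d+2)/2\le10d^5$, and $c(\theta)$ is linear in $\theta$. For fixed $\theta\ne0$ the string $c(\theta)$ is uniform, so it has weight at most $N/4$ with probability at most $e^{-N/8}$. Hence, except with probability $2^{10d^5}e^{-N/8}=o(1)$, the encodings of distinct targets differ in more than $N/4$ coordinates. This implies (b).

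For (c), a set $I(u)$ misses a fixed $S$ of size $N/4$ with probability at most $(3/4)^{5d}\le4^{-d}$. A union bound over $S$ and over all sets of $N$ names shows that (c) fails with probability at most $2^N\cdot2^{dN}\cdot4^{-dN}=o(1)$. \qed

\end{document}
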